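# Sparsity Caps the Dynamic Range: Order-Optimal Bit Depth for Modulo Super-Resolution with Piecewise-Polynomial Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo sampling gives bandlimited signals an unlimited dynamic range only in the absence of noise. We show that sparsity removes this restriction. Consider $K$ spikes in $\mathbb R^d$, with arbitrary signs and separations, seen through a low-pass filter whose frequency response is piecewise polynomial, such as an ideal filter. The output is folded at a known threshold and sampled on $T\mathbb Z^d$, where $T$ is below a constant that depends on the filter. For dynamic range $\rho$ and worst-case bounded noise, the number of bits per sample that is necessary and sufficient for unfolding is, up to filter-dependent constant factors,
$$1+T^d\min\{K^{1/d},\log\rho\}.$$
This includes $\rho=\infty$. In particular, two bits per sample suffice at every amplitude once the sampling density exceeds a constant times $K^{1/d}$. Given bounds on the spike locations and amplitudes, linear programs attain the amplitude-independent tolerance from a finite window, whose size grows with those bounds.

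**Index Terms.** Analog-to-digital conversion, modulo sampling, super-resolution, polynomial method, Markov inequality.

## I. Introduction

The Unlimited Sensing Framework (USF) [2] prevents an analog-to-digital converter (ADC) from saturating by folding its input. It has two parts.

- **Encoding.** A value $g$ is replaced by $\mathscr M_\lambda(g)$, the number in $[-\lambda,\lambda)$ that is congruent to $g$ modulo $2\lambda$. A $B$-bit quantizer then adds an error of at most $\varepsilon=2^{-B}\lambda$.
- **Decoding.** An algorithm *unfolds* the samples by restoring the missing multiples of $2\lambda$. The error is then $\varepsilon$, however large the input was.

For an input of unit bandwidth and peak $\rho\lambda$, differences of order $L$ unfold the samples when $(eT)^L\rho\lambda+2^L\varepsilon<\lambda$ [2]. Without noise, any rate above Nyquist suffices [3]. With noise, amplitude has a price: Romero and Shafkulovska [4] proved that, without a bound on the input, unfolding of bandlimited signals is unstable at every uniform rate.

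**Motivation.** Bhandari [1] studied the super-resolution of filtered spikes from modulo samples. That paper points out that the earlier method [5] does not use sparsity to unfold and is sensitive to noise. It leaves robust algorithms and noise analysis open. Its own method locates the folds from the out-of-band spectrum, so its sample count grows with the number of folds. This leads to the following question: *can sparsity replace the amplitude bound, and how much noise can then be tolerated?*

The later guarantees known to us do not answer it. In [6], the sampling rate grows with the amplitude. The guarantees of [7], [8] concern exact samples. The stability bounds of [9] are for bounded vectors and random measurements. The multi-dimensional method of [10] modifies the encoder and also needs an amplitude bound.

**Contributions.** We answer the question in every dimension, for the kernels of Section II, ideal folds and $T\le T_0$. Let $\varepsilon^\star$ be the supremum of the noise levels at which all $K$-sparse inputs of peak at most $\rho\lambda$ can be unfolded. Our main result is
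$$\log\frac{\lambda}{\varepsilon^\star}\asymp 1+T^d\mu,\qquad \mu=\min\{K^{1/d},\log\rho\},\tag{1}$$
where $T_0$ and the implied constants depend only on the kernel.

- Theorem 1 proves the upper bound. A fixed ADC at a fixed rate therefore locates the spikes of a given scene with an error inversely proportional to their amplitude (Corollary 1).
- Theorem 2 attains the amplitude-independent tolerance with linear programs of size polynomial in $K$ and the number of samples read.
- Theorem 3 proves the lower bound for every decoder.

Several ingredients come from earlier work. Unfolding by prediction is from [3], [11]. For $d=1$, prediction filters of the kind used in Step 2 are due to Güntürk [12]. Multiplying sinc samples by a polynomial that vanishes at the spikes appears in [13]. The degree count is that of the polynomial method [14], and annihilation by the equation of a boundary is used in [15]. Our scan direction is chosen in the spirit of Frolov's lattices [16]. The main new step is Proposition 1, an extrapolation inequality whose constant $e^{CK^{1/d}}$ involves neither amplitudes nor separations.

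## II. Problem Setup

Write $\varphi(x)=\int\widehat\varphi(\omega)e^{\jmath\omega\cdot x}d\omega$, and let $|\cdot|$ be the Euclidean norm. We scale the bandwidth to one. A real kernel $\varphi\ne0$ is *admissible* if

- $\widehat\varphi$ vanishes outside the unit ball, and
- for some nonconstant real polynomial $\Lambda$ and some integer $q\ge1$, $\widehat\varphi$ is a polynomial of degree less than $q$ on each of the finitely many connected components of $\{\Lambda\ne0\}$.

Examples are the sinc, Fejér and Jackson kernels, their tensor products, and the ideal filters of balls, annuli and polytopes. An admissible kernel is entire, and
$$|\partial^\alpha\varphi(x)|\le\|\widehat\varphi\|_1,\qquad |\varphi(x)|\le \frac{C}{1+|x|},\qquad x\in\mathbb R^d.\tag{2}$$
The second bound holds because $\widehat\varphi$ has uniformly bounded variation on almost every line parallel to an axis. Throughout, $c,C>0$ may change from line to line, and they depend only on $\varphi$ unless stated otherwise.

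For $K\ge1$ and $\rho\in[e,\infty]$, let $\mathcal S(K,\rho)$ consist of the signals
$$g(x)=\sum_{k=0}^{K-1}c_k\varphi(x-x_k),\qquad c_k\in\mathbb R,\quad x_k\in\mathbb R^d,\quad\|g\|_\infty\le\rho\lambda .$$
We observe
$$y[x]\equiv g(x)+\eta[x]\pmod{2\lambda},\qquad |\eta[x]|\le\varepsilon,\qquad x\in T\mathbb Z^d.\tag{3}$$
The noise $\eta$ may enter before or after the fold. The class is *unfoldable at level $\varepsilon$* if $y$ always determines the sequence $g(x)+\eta[x]$. We let $\varepsilon^\star(K,\rho,T)$ be the supremum of such levels.

Let $\mathcal B_\Omega$ be the Banach space of real functions that vanish at infinity and have spectrum in $\{|\omega|\le\Omega\}$, with the supremum norm. Let $\mathcal E(A,b)$ be the set of entire functions on $\mathbb C^d$ that are real on $\mathbb R^d$ and satisfy $|F(z)|\le Ae^{b|z|}$. We use three classical facts [17], [18].

- *Bernstein.* A bounded function on $\mathbb R$ of exponential type at most $\Omega$ satisfies $\|f'\|_\infty\le\Omega\|f\|_\infty$.
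- *Phragmén–Lindelöf.* If $f$ has exponential type at most $1$ in the closed upper or lower half-plane and $|f|\le1$ on $\mathbb R$, then $|f(z)|\le e^{|\operatorname{Im}z|}$ there.
- *V. Markov.* A polynomial of degree at most $L$ satisfies $|p^{(i)}(0)|\le\frac{(2L^2/R)^i}{i!}\max_{[0,R]}|p|$.

Applying the first two on lines gives, for $G\in\mathcal B_1$ and $T\le1/\sqrt d$,
$$G\in\mathcal E(\|G\|_\infty,1),\qquad \|G\|_\infty\le2\sup_{T\mathbb Z^d}|G|.\tag{4}$$
We assume $T\le1/\sqrt d$ from now on.

## III. Recovery via Sparse Prediction

We order the samples along one direction and predict each from those before it. The cost of prediction depends on how large the signal can be near the predicted point. Sparsity bounds this size in terms of the earlier samples alone.

**Simplifying Entire Functions.** By Cauchy's estimate on complex lines, the homogeneous Taylor terms of $F\in\mathcal E(A,b)$ obey
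$$|F_k(x)|\le A\,(eb|x|/k)^k,\tag{5}$$
with $|F_0|\le A$. We also need a one-sided bound on derivatives.

**Lemma 1.** *Let $f$ be entire in one variable, with $|f^{(k)}(0)|\le Ab^k$ for all $k$. If $L\ge1$ is an integer and $|f|\le S$ on $[0,L/(e^2b)]$, then*
$$|f^{(i)}(0)|\le\frac{(15bL)^i}{i!}\,(S+Ae^{-L}),\qquad 0\le i\le L.$$

*Proof.* On this interval, $f$ differs from its Taylor polynomial of degree $L$ by at most $A\sum_{k>L}(L/(ek))^k\le Ae^{-L}$. Apply Markov's inequality to that polynomial and use $2e^2<15$. ∎

### Step 1: Choosing the Scan Direction

**Lemma 2.** *There is a unit vector $\nu$ with the following properties.*

1. *The top-degree part of $\Lambda$ does not vanish at $\nu$.*
2. *$\nu\cdot n\ne0$ for every nonzero $n\in\mathbb Z^d$.*
3. *For all $R\ge1$ and $x\in\mathbb R^d$, some $n\in\mathbb Z^d$ satisfies $0<\nu\cdot(n-x)\le C_\nu R^{1-d}$ and $|\Pi(n-x)|\le C_\nu R$. Here $\Pi$ is the projection onto $\nu^\perp$.*

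*Proof.* Let $v=(1,2^{1/d},\dots,2^{(d-1)/d})$. For $n\neq0$, the algebraic norm of $v\cdot n$ is a nonzero integer, so $|v\cdot n|\ge c|n|^{1-d}$. Multiplying the coordinates of $v$ by nonzero rationals changes only $c$. The resulting directions are dense, so one of them, $\nu$, has properties 1 and 2.

Let $\mathbf D_R$ act as $R^{d-1}$ on $\nu$ and as $R^{-1}$ on $\nu^\perp$. It has determinant one. If $n\ne0$ and $|\mathbf D_Rn|\le1$, then $|n|\le2R$, and so $|\mathbf D_Rn|\ge R^{d-1}|\nu\cdot n|\ge c$. The shortest vector of $\mathbf D_R\mathbb Z^d$ is therefore bounded below, uniformly in $R$.

By Minkowski's second theorem [19], the product of the successive minima of this lattice is at most a constant. Its covering radius is thus at most some $C'$ independent of $R$. Choose $\mathbf D_Rn$ within $C'$ of $\mathbf D_Rx+2C'\nu$, and put $C_\nu=3C'$. ∎

Fix $\nu$. We scan in decreasing order of $\nu\cdot x$, and set
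$$H=\{x\in\mathbb R^d:\nu\cdot x\ge0\},\qquad \mathcal P=\{x\in T\mathbb Z^d:\nu\cdot x>0\}.$$
Thus $\mathcal P$ holds the samples that precede the origin.

### Step 2: Predicting a Sample from its Past

**Lemma 3.** *For each $b\ge1$ there are $T_b,C_b>0$ such that the following hold for $T\le T_b$ and $F\in\mathcal E(A,b)$.*

*(a) Let $C_1=(10e\sqrt d)^d$. For every translate $\mathcal L$ of $T\mathbb Z^d$ and every integer $n\ge1$,*
$$|F(0)|\le C_1^n\max\{|F(x)|:x\in\mathcal L,\ \nu\cdot x>0,\ |x|\le n\}+Ae^{-n}.$$

*(b) For every $L\ge1$,*
$$|F(0)|\le\Gamma\sup_{\mathcal P}|F|+Ae^{-L},\qquad \Gamma=e^{C_b(1+T^dL)}.$$
*For $\delta\in(0,1]$, one may take $\Gamma=1+\delta$ if $T^dL\le c(\delta,b)$.*

*Proof.* (a) Choose $x^*\in\mathcal L$ within $\sqrt d\,T$ of $3\sqrt d\,nT\nu$. Every point of the block $x^*+T\{0,\dots,n\}^d$ has $\nu\cdot x>0$ and $|x|\le5\sqrt d\,nT$, which is at most $n$ for small $T$. The tensor Lagrange weights that evaluate a polynomial at $0$ from this block have absolute sum at most
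$$\big((5\sqrt d\,n)^n2^n/n!\big)^d\le C_1^n.$$
By (5), on the block $F$ differs from its Taylor polynomial of degree $n$ by at most $A\sum_{k>n}(5e\sqrt d\,bT)^k$. For small $T$ this is at most $A(eC_1)^{-n}$, and (a) follows.

(b) Constants in this part may depend on $b$. We first show that, for fixed $\Omega$, small $T$ and $G\in\mathcal B_\Omega$,
$$|G(0)|\le\Gamma\sup_{\mathcal P}|G|+e^{-L}\|G\|_\infty,\qquad\Gamma=e^{C_\Omega(1+T^dL)},\tag{6}$$
and that $\Gamma=1+\delta$ is allowed when $T^dL$ is small enough.

Put $S=\sup_H|G|$, and let $\ell\ge1$ be an integer. On $H$, derivatives in directions orthogonal to $\nu$ are at most $\Omega S$, by Bernstein's inequality on lines. By Lemma 1, the derivative along $\nu$ is at most $15\Omega\ell(S+e^{-\ell}\|G\|_\infty)$.

Apply Lemma 2 with $R=\delta/(4\Omega C_\nu T)$. Each point of $H$ is joined to a point of $\mathcal P$ by a move of length at most $\delta/(4\Omega)$ orthogonal to $\nu$, followed by a move of length at most $C(\delta,\Omega)T^d$ along $\nu$. If $T^d\ell\le c(\delta,\Omega)$, then $R\ge1$ and
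$$S\le\sup_{\mathcal P}|G|+\tfrac\delta4S+\tfrac\delta4\big(S+e^{-\ell}\|G\|_\infty\big).$$
Hence
$$|G(0)|\le(1+\delta)\sup_{\mathcal P}|G|+e^{-\ell}\|G\|_\infty.\tag{7}$$
Taking $\ell=\lceil L\rceil$ gives the version of (6) with $\Gamma=1+\delta$.

Now take $\delta=1$ and $\ell=\lfloor c(1,\Omega)T^{-d}\rfloor\ge1$. Embed $\mathcal B_\Omega$ in $c_0(\mathcal P)\oplus\mathcal B_\Omega$ by $G\mapsto(G|_{\mathcal P},G)$. By (7) and the Hahn–Banach theorem, there are weights with $\sum_{x\in\mathcal P}|a_x|\le2$ and
$$\Big|G(0)-\sum_{x\in\mathcal P}a_xG(x)\Big|\le e^{-\ell}\|G\|_\infty\quad\text{for all }G\in\mathcal B_\Omega .$$
By translation invariance, the operator $G\mapsto G-\sum a_xG(\cdot+x)$ has norm at most $e^{-\ell}$. Since $\mathcal P+\mathcal P\subset\mathcal P$, its $k$th power is the identity minus a filter on $\mathcal P$ of $\ell^1$ norm at most $3^k$. Taking $k=\lceil L/\ell\rceil$ proves (6).

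To pass to $F$, let $p$ be its Taylor polynomial of degree $n$, and put $R=n/(e^2b)$. By (5),
$$|F-p|\le Ae^{-n}\ \text{ for }|x|\le R,\qquad |p(x)|\le Ae^n\max(1,|x|/R)^n\ \text{ for all }x.$$
With $\operatorname{sinc}t=(\sin t)/t$, define
$$G(x)=p(x)\prod_{i=1}^d\operatorname{sinc}\big(e^3b\sqrt d\,x_i/n\big)^{2n}.$$
The product is at most $\min\{1,(R/(e|x|))^{2n}\}$. So $G\in\mathcal B_\Omega$ with $\Omega=2e^3bd$, and
$$G(0)=F(0),\qquad\|G\|_\infty\le Ae^n,\qquad\sup_{\mathcal P}|G|\le\sup_{\mathcal P}|F|+Ae^{-n}.$$
Using (6) with $2n$ in place of $L$ gives
$$|F(0)|\le\Gamma\sup_{\mathcal P}|F|+(\Gamma+1)Ae^{-n}.$$
We may assume $C_\Omega\ge1$. For small $T$, both versions of $\Gamma$ are at most $e^{C_\Omega+n/2}$. The choice $n=\lceil2L+2C_\Omega+2\rceil$ proves (b). ∎

### Step 3: Annihilating the Spikes

Put
$$m=q\lceil(2\,d!\,K)^{1/d}\rceil\le CK^{1/d}.$$
The polynomials of degree at most $m/q$ form a space of dimension greater than $2K$. So, given any $2K$ points, a nonzero one vanishes at all of them. Its $q$th power $Q$ has degree at most $m$ and vanishes there to order $q$, meaning that all derivatives of order less than $q$ vanish.

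Let $\mathcal U_m$ be the span of the functions $p(x)\varphi(x-a)$, where $a\in\mathbb R^d$ and $p$ is a real polynomial of degree at most $m$. Let $\mathcal H_m$ be the span of those for which $p$ vanishes to order $q$ at $a$. Then $Qg\in\mathcal H_m$ whenever the spikes of $g$ are among the chosen points.

**Lemma 4.** *For every $m$, each $f\in\mathcal H_m$ satisfies $\Lambda(-\jmath\nabla)^{m+1}f=0$.*

*Proof.* By linearity and translation, take $f=x^\alpha\varphi$ with $q\le|\alpha|\le m$. We must show that $\int\widehat\varphi\,\partial^\alpha(\Lambda^{m+1}\psi)=0$ for each test function $\psi$.

Let $U$ be a component of $\{\Lambda\ne0\}$, on which $\widehat\varphi$ equals a polynomial $p_U$. All derivatives of $\Lambda^{m+1}\psi$ up to order $m$ vanish on $\partial U$. So $\mathbf 1_U\Lambda^{m+1}\psi$ is $C^m$, and integration by parts gives
$$\int_Up_U\,\partial^\alpha(\Lambda^{m+1}\psi)=\pm\int_U(\partial^\alpha p_U)\Lambda^{m+1}\psi=0.$$
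Summing over $U$ completes the proof. ∎

We will also need to divide by $Q$.

**Lemma 5.** *Let $Q$ be a real polynomial of degree at most $m$, with $|Q(z^*)|\ge\theta>0$ for some $z^*\in\mathbb C^d$, $|z^*|\le\sqrt d\,m$. If $u$ is entire and $Qu\in\mathcal E(A,b)$, then $u\in\mathcal E(A\theta^{-1}2^me^{b\sqrt d\,m},2b)$.*

*Proof.* Fix $z$ and put $h(\zeta)=Q(z+\zeta(z^*-z))$. Factoring $h$ and using Jensen's formula shows that the mean of $\log|h|$ over $|\zeta|=1$ is at least $\log|h(1)|-m\log2$. On that circle, $|z+\zeta(z^*-z)|\le2|z|+\sqrt d\,m$. The claim follows from the sub-mean inequality for $\log|u|$. ∎

### Step 4: Removing the Amplitude

Let $w(x)=(1+|x|/m)^m$. Then $1\le w(x)\le e^{|x|}$ and $w(x+x')\le w(x)w(x')$.

**Proposition 1.** *There are $C_0,T_1>0$ and $b\ge2$, depending only on $\varphi$, such that the following holds for $T\le T_1$. Let $u\in\mathcal U_m$, and suppose that $Qu\in\mathcal H_{2m}$ for some nonzero real polynomial $Q$ of degree at most $m$. If $|u|\le w$ on $\mathcal P$, then $u\in\mathcal E(e^{C_0m},b)$.*

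*Proof.* We first assume $|u|\le w$ on all of $H$. Use orthonormal coordinates $(t,x')$ with $t=\nu\cdot x$. Scale $Q$ so that its maximum modulus on the complex ball of radius $m$ is one. The maximum principle on complex lines gives $|Q(x)|\le\max(1,|x|/m)^m$. Thus $f=Qu$ satisfies $|f|\le w^2$ on $H$.

*Derivatives in $x'$.* For $t\ge0$,
$$|f(t,x')|\le2^{dm}e^{2t}\prod_i(1+x_i'^2/m^2)^m .$$
In each variable in turn, divide by $(1\mp\jmath z_i'/m)^{2m}$ and apply Phragmén–Lindelöf in the upper and lower half-planes. This gives $|f(t,z')|\le2^{dm}e^{2t}e^{3\sum|z_i'|}$. By Cauchy's estimate,
$$|\partial_{x'}^\beta f(t,0)|\le2^{dm}e^{2t}\,9^{|\beta|},\qquad t\ge0.\tag{8}$$

*The differential equation.* Let $Y$ be the Banach space of complex arrays $(v_\beta)$ with norm $\sup_\beta9^{-|\beta|}|v_\beta|$; for $d=1$, this is $\mathbb C$. Differentiation in $x'$ acts on $Y$ by bounded, commuting shifts. With $D=\deg\Lambda$, Lemma 2 shows that $\Lambda(-\jmath\nabla)$ is a nonzero multiple of
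$$\partial_t^D+\sum_{l=1}^D\Lambda_l\,\partial_t^{D-l},$$
where each $\Lambda_l$ is a polynomial in these shifts. Fix $b_0\ge3$ with $\sum_l\|\Lambda_l\|b_0^{-l}\le\frac12$.

Let $\mathbf v_k\in Y$ be the array $(\partial_t^k\partial_{x'}^\beta f(0))_\beta$, and form the power series
$$\mathbf v(\xi)=\sum_k\mathbf v_k\xi^k,\qquad\Lambda^*(\xi)=I+\sum_l\Lambda_l\xi^l.$$
Give a series $\sum a_k\xi^k$ the norm $\sum\|a_k\|b_0^{-k}$. Then $\|\Lambda^*\|\le\frac32$ and $\|(\Lambda^*)^{-1}\|\le2$. The number $A=\|\mathbf v\|$ is finite, because (2) and Leibniz's rule give $|\partial^\alpha f(0)|\le C_f2^{|\alpha|}$.

Put $n=(2m+1)D$. By Lemma 4, the series $(\Lambda^*)^{2m+1}\mathbf v$ has no term of degree $n$ or higher. Its other terms involve only $\mathbf v_0,\dots,\mathbf v_{n-1}$. Multiplying by $(\Lambda^*)^{-(2m+1)}$ gives
$$A\le3^n\sum_{k<n}\|\mathbf v_k\|b_0^{-k}.\tag{9}$$

*Absorbing $A$.* Apply Lemma 1 to each function $t\mapsto9^{-|\beta|}\partial_{x'}^\beta f(t,0)$, with parameters $A$, $b_0$ and $L=8n$. By (8), we may take $S=2^{dm}e^n$. For $k<n$ this yields
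$$\|\mathbf v_k\|b_0^{-k}\le\frac{(120n)^k}{k!}\,(S+Ae^{-8n}).$$
With (9), we obtain
$$A\le(360e)^n(S+Ae^{-8n}).$$
Since $360e<e^8/2$, it follows that $A\le2(360e)^nS\le e^{Cm}$. Summing the Taylor series gives $f\in\mathcal E(A,(b_0+9)\sqrt d)$. By Lemma 5,
$$u\in\mathcal E(e^{C_2m},b),\qquad b=2(b_0+9)\sqrt d,\tag{10}$$
for a constant $C_2$ that depends only on $\varphi$.

*From $H$ to $\mathcal P$.* Now assume only $|u|\le w$ on $\mathcal P$. The number $S'=\sup_H|u|/w$ is finite because $u\in\mathcal U_m$. For $x\in H$, the translate $u(x+\cdot)$ is bounded on $H$ by $S'w(x)w$. The spaces $\mathcal U_m$ and $\mathcal H_{2m}$ are translation invariant, so (10) gives
$$u(x+\cdot)\in\mathcal E\big(S'w(x)e^{C_2m},b\big).$$
Apply Lemma 3(a) with $\mathcal L=T\mathbb Z^d-x$ and the integer $n'=\lceil C_2m\rceil+1$. The samples it uses lie in $\mathcal P$, so
$$|u(x)|\le(eC_1)^{n'}w(x)+S'w(x)/e.$$
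Hence $S'\le2(eC_1)^{n'}\le e^{Cm}$. A final application of (10) proves the proposition. ∎

### Step 5: Unfolding

Let $0<\varepsilon\le\lambda/2$, and suppose that $(g,\eta)$ and $(g',\eta')$ give the same data, with $g,g'\in\mathcal S(K,\rho)$. Put $G=g-g'$. The sequence $r=G+\eta-\eta'$ takes values in $2\lambda\mathbb Z$. It has finite support, because $G$ vanishes at infinity.

If $r\ne0$, translate the point of its support with the largest $\nu\cdot x$ to the origin. Then
$$|G|\le2\varepsilon\ \text{ on }\mathcal P,\qquad|G(0)|\ge2\lambda-2\varepsilon.$$
Step 3 and Proposition 1 give $G\in\mathcal E(2\varepsilon e^{C_0m},b)$. For finite $\rho$, (4) gives $G\in\mathcal E(2\rho\lambda,1)$. Taking the better bound, $G\in\mathcal E(2\lambda e^{C\mu},b)$ for some $C\ge1$.

For $\delta\in(0,1)$, Lemma 3(b) with $L=C\mu+\log(1/\delta)$ now gives $|G(0)|\le2\varepsilon\Gamma+2\delta\lambda$. This is a contradiction whenever
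$$(1+\Gamma)\,\varepsilon<(1-\delta)\lambda.\tag{11}$$

**Recovery Condition.** Under (11), the class is unfoldable. Take $\delta=\frac12$ in general, and $\Gamma=1+\delta$ when $T^d\mu$ is small. Since $\mu\ge1$ and $\frac{1-\delta}{2+\delta}\ge\frac12-\delta$, we have proved the following.

**Theorem 1.** *Let $\varphi$ be admissible. There are $T_0,C>0$ such that, for all $T\le T_0$, $K\ge1$ and $\rho\in[e,\infty]$,*
$$\varepsilon^\star(K,\rho,T)\ge\lambda e^{-C(1+T^d\mu)},\qquad\mu=\min\{K^{1/d},\log\rho\}.$$
*Moreover, for each $\delta\in(0,\frac12)$ there is $c_\delta>0$ such that $\varepsilon^\star\ge(\frac12-\delta)\lambda$ whenever also $T^d\mu\le c_\delta$.*

A two-bit quantizer has $\varepsilon=\lambda/4$, so the second statement covers it at every amplitude.

**Leveraging Amplitude for Super-resolution.** After unfolding, any guarantee for conventional samples with noise $\varepsilon$ applies unchanged. Since the amplitude is now free, the precision is unlimited too.

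**Corollary 1.** *Let $T\le T_0$ and $0<\varepsilon<\varepsilon^\star(K,\infty,T)$. Fix a scene $s=\sum_{k<K}c_k\delta_{x_k}$ with distinct $x_k$ and nonzero $c_k$, and observe (3) for $g=a\,(s*\varphi)$. For all large $a$, every scene $\sum_{k<K}c_k'\delta_{x_k'}$ consistent with the data satisfies, after reordering,*
$$|x_k'-x_k|\le C_s\,\varepsilon/a,\qquad|c_k'-ac_k|\le C_s\,\varepsilon .$$
*The constant $C_s$ depends only on $s$ and $\varphi$.*

*Proof.* Let $\sigma=s-a^{-1}\sum c_k'\delta_{x_k'}$. Unfoldability and (4) give $\|\sigma*\varphi\|_\infty\le4\varepsilon/a$.

Choose a Schwartz function $h$ that has no zeros near the $x_k$ and whose spectrum lies in a small ball where $\widehat\varphi(-\omega)$ is smooth and nonzero. For each polynomial $p$, division in frequency writes $ph$ as the convolution of $\varphi(-\,\cdot)$ with a Schwartz function. Hence $|\int ph\,d\sigma|\le C_s\varepsilon/a$ for $p$ of degree at most $2K$ with bounded coefficients.

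Fix $k$. Let $u_l$ and $u_l'$ be unit vectors along $x_k-x_l$ and $x_k-x_l'$, chosen arbitrarily if the difference is zero. Take
$$p(x)=\prod_{l\ne k}u_l\cdot(x-x_l)\ \prod_l\frac{u_l'\cdot(x-x_l')}{1+|x_k-x_l'|}.$$
This gives
$$\prod_l\frac{|x_k-x_l'|}{1+|x_k-x_l'|}\le C_s\,\varepsilon/a .$$
For large $a$, each $x_k$ thus has a nearby $x_l'$, and this pairs the two sets. After reordering, the factors with $l\ne k$ are bounded below, which gives the bound on locations. Omitting the factor for $x_k'$ from $p$ then gives the bound on amplitudes. ∎

**Towards an Algorithm.** The polynomial $Q$ is unknown. We show that any polynomial that approximately annihilates the samples already unfolded can replace it.

Suppose that $|x_k|\le X$ and $\sum|c_k|\le V$ for known $X\ge1$ and $V\ge\lambda$. By (2), we can choose two finite sets.

- A grid $\mathcal G$ of spacing $c\varepsilon/V$ in $\{|a|\le X+1\}$, such that moving the spikes to their nearest grid points gives a signal $g_{\mathcal G}$ with $\|g-g_{\mathcal G}\|_\infty\le\varepsilon/8$.
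- A window $\mathcal W=\{x\in T\mathbb Z^d:|x|\le X+CV/\varepsilon\}$, such that $V|\varphi(x-a)|\le\varepsilon/8$ for lattice points $x\notin\mathcal W$ and all $|a|\le X+1$.

No sample outside $\mathcal W$ is folded. For a polynomial $p=\sum p_\alpha x^\alpha$ of degree at most $m$, put $\|p\|=\sum|p_\alpha|m^{|\alpha|}$, so that $|p|\le\|p\|w$. With $C_0$ and $b$ from Proposition 1, set
$$J=\binom{m+d}{d},\qquad\varepsilon'=\tfrac98\varepsilon,\qquad E=3\varepsilon e^{C_0m}.$$

> **Algorithm 1: Unfolding by Sparse Prediction**
>
> **Input:** $y$ on $\mathcal W$, and $\varphi,\lambda,\varepsilon,K,X,V$.
>
> **Result:** Unfolded samples $\gamma$ on $\mathcal W$.
>
> Visit $\mathcal W$ in decreasing order of $\nu\cdot x$. Take the current point as the origin, and do the following.
>
> 1. Find polynomials $\widetilde Q$ and $p_a$, $a\in\mathcal G$, of degree at most $m$, such that
>    - $\|\widetilde Q\|\le1$, and $\widetilde Q_\alpha m^{|\alpha|}\ge1/J$ for some $\alpha$;
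>    - $p_a$ vanishes to order $q$ at $a$, and $\sum_a\|p_a\|\le V$;
>    - $\widetilde f=\sum_ap_a\varphi(\cdot-a)$ satisfies $|\widetilde Q\gamma-\widetilde f|\le\varepsilon'w$ on $\mathcal P\cap\mathcal W$.
> 2. Find $\widetilde g=\sum_{a\in\mathcal G}\widetilde c_a\varphi(\cdot-a)$ such that
>    - $\sum_a|\widetilde c_a|\le V$, and $|\widetilde g-\gamma|\le\varepsilon'$ on $\mathcal P\cap\mathcal W$;
>    - $|\partial^\alpha(\widetilde Q\widetilde g-\widetilde f)(0)|\le E(3b)^{|\alpha|}$ for $|\alpha|\le\log_2(V\|\widehat\varphi\|_1/\varepsilon)$.
> 3. Set $\gamma[0]=\widetilde g(0)+\mathscr M_\lambda(y[0]-\widetilde g(0))$.

Assume inductively that $\gamma=g+\eta$ on $\mathcal P\cap\mathcal W$, so that $|\gamma-g_{\mathcal G}|\le\varepsilon'$ there. Let $Q$ be the polynomial of Step 3 for $g_{\mathcal G}=\sum_ac_a\varphi(\cdot-a)$.

*The first problem is feasible.* Take $\widetilde Q=\pm Q/\|Q\|$ and $p_a=c_a\widetilde Q$.

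*The second problem is feasible.* For any solution of the first, put $u=\widetilde Qg_{\mathcal G}-\widetilde f\in\mathcal U_m$. Then $|u|\le2\varepsilon'w$ on $\mathcal P\cap\mathcal W$, and $|u|\le\varepsilon w/4$ on $\mathcal P\setminus\mathcal W$. Also
$$Qu=\widetilde Q\,(Qg_{\mathcal G})-Q\widetilde f\in\mathcal H_{2m}.$$
Proposition 1 gives $u\in\mathcal E(E,b)$, and Cauchy's estimate gives $|\partial^\alpha u(0)|\le E(3b)^{|\alpha|}$. So $\widetilde g=g_{\mathcal G}$ is feasible.

*Every solution predicts accurately.* Put $G=\widetilde g-g_{\mathcal G}$. Then $|G|\le2\varepsilon'$ on $\mathcal P$, and
$$|\partial^\alpha(\widetilde QG)(0)|\le2E(3b)^{|\alpha|}\tag{12}$$
for the constrained $\alpha$. For the other $\alpha$, use $|\partial^\beta\widetilde Q(0)|\le1$, (2) and Leibniz's rule. They bound the left side by $2V\|\widehat\varphi\|_12^{|\alpha|}\le2\varepsilon4^{|\alpha|}$. So (12) holds for all $\alpha$, and $\widetilde QG\in\mathcal E(2E,3b\sqrt d)$.

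By Cauchy's estimate, $|\widetilde Q|\ge1/J$ somewhere on the polydisc of radius $m$. Since $J\le2^{m+d}$, Lemma 5 gives $G\in\mathcal E(\varepsilon e^{Cm},6b\sqrt d)$. Lemma 3(b) with $L=Cm+3$ then gives $|G(0)|\le2\varepsilon'\Gamma+\varepsilon/8$. Consequently,
$$|\widetilde g(0)-g(0)-\eta[0]|\le\tfrac14(9\Gamma+5)\,\varepsilon .$$
If this is less than $\lambda$, the algorithm sets $\gamma[0]=g(0)+\eta[0]$, which completes the induction. For $\Gamma=10/9$, the condition holds when $\varepsilon\le\lambda/4$.

The first problem is a linear program for each of the $J\le CK$ choices of $\alpha$, and the second is a single linear program. Also $|\mathcal G|\le C|\mathcal W|^2$. After decreasing $T_0$ if needed, we obtain the following.

**Theorem 2.** *Let $\varphi$ be admissible and $T\le T_0$, and let $|x_k|\le X$ and $\sum|c_k|\le V$ as above. Suppose that the noise bound $\varepsilon>0$ satisfies either*

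- *$\varepsilon\le\lambda e^{-C(1+T^dK^{1/d})}$, or*
- *$\varepsilon\le\lambda/4$ and $T^dK^{1/d}\le c$.*

*Then Algorithm 1 returns $g+\eta$ on $\mathcal W$. It solves $O(K|\mathcal W|)$ linear programs, each with a number of variables and constraints polynomial in $K$ and $|\mathcal W|$. The constants depend only on $\varphi$.*

**Practical Aspects.**

(a) *Observation window.* The rate and bit depth are independent of the amplitude, but the window is not. Some growth is unavoidable. On any fixed finite set of samples, Dirichlet's approximation theorem gives arbitrarily large multiples of $g$ that are within $\varepsilon$ of zero modulo $2\lambda$. This is why we work on $\mathbb R^d$ in place of the periodic model of [1].

(b) *Model assumptions.* Unlike [1], we assume ideal folds with known $\lambda$, and we restrict the kernel. The Airy intensity pattern, for example, is not admissible. Any error in the kernel must be counted in $\varepsilon$. We have not optimized the constants or tested the algorithm on hardware.

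## IV. Optimality of the Recovery Condition

We now show that no decoder does better, up to the constants in (1).

First, $\varepsilon^\star\le\lambda/2$. Take a single spike with $g(0)=\|g\|_\infty=\lambda$, and take $g'=0$. Use the noise $\eta=-\eta'=-g/2$ away from the origin, and $\eta[0]=-\eta'[0]=\lambda/2$. The data agree, but the unfolded values at the origin are $3\lambda/2$ and $-\lambda/2$.

For large $T^d\mu$, we construct more sparse signals than there are distinguishable data.

**Building a Localized Pulse.** Choose $\omega_0$ and a large integer $\Delta$ so that, with $\kappa=\pi/\Delta$, neither $\Lambda$ nor $\widehat\varphi$ vanishes on the cubes $\pm\omega_0+[-2\kappa,2\kappa]^d$. For a large integer $n$, put
$$\Psi(x)=\cos(\omega_0\cdot x)\prod_{i=1}^d\operatorname{sinc}(\kappa x_i)\operatorname{sinc}(\kappa x_i/n)^n .$$
Then $|\Psi|\le1$, $\Psi(0)=1$, and $\Psi$ vanishes on the rest of $\Delta\mathbb Z^d$. Also $|\Psi(x)|\le e^{-n}$ when $|x|_\infty\ge en/\kappa$.

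The spectrum $\widehat\Psi$ is supported in the two cubes. It is built from repeated convolutions of uniform densities, a standard cutoff [20], so $\|\partial_i^k\widehat\Psi\|_1\le(n/\kappa)^k$ for $k\le n$. Near the cubes $1/\widehat\varphi$ is analytic, with $k$th derivatives at most $C^{k+1}k!$. Leibniz's rule gives
$$\|\partial_i^n(\widehat\Psi/\widehat\varphi)\|_1\le(Cn)^n .$$

Extend $\widehat\Psi/\widehat\varphi$ by zero, and expand it on $[-\pi,\pi]^d$ as $\sum_{l\in\mathbb Z^d}\sigma_le^{-\jmath l\cdot\omega}$. The $\sigma_l$ are real, and $|\sigma_l|\le(Cn/|l|_\infty)^n$ for $l\ne0$. Thus
$$\Psi=\sum_l\sigma_l\varphi(\cdot-l).$$
The terms with $|l|_\infty>e^2Cn$ contribute $O(n^de^{-2n})$. Dropping them leaves a signal $\psi$ with spikes in $\mathbb Z^d\cap\{|l|\le Cn\}$ and $\|\psi-\Psi\|_\infty\le e^{-n}$.

**Counting Signals and Data.** For $I=\{0,\dots,n-1\}^d$ and integers $0\le a_l\le e^{n/8}$, let
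$$g_{\mathbf a}=\lambda e^{n/8}\sum_{l\in I}a_l\,\psi(\cdot-\Delta l).$$
There are at least $\exp(n^{d+1}/8)$ choices of $\mathbf a$. For large $n$, these signals have three properties.

1. Each has at most $(Cn)^d$ spikes, and $\|g_{\mathbf a}\|_\infty\le2n^d\lambda e^{n/4}\le\lambda e^n$.
2. Outside a ball of radius $Cn$, $|g_{\mathbf a}|\le2n^d\lambda e^{-3n/4}\le\lambda e^{-n/4}$.
3. For $l\in I$, $|g_{\mathbf a}(\Delta l)-\lambda e^{n/8}a_l|\le\lambda$. By (4), two different choices of $\mathbf a$ therefore differ by at least $\lambda e^{n/8}/4$ at some sample.

Take $n=\lfloor c\mu\rfloor$, with $c$ so small that every $g_{\mathbf a}$ lies in $\mathcal S(K,\rho)$. The ball in property 2 contains at most $(C_3n/T)^d$ samples, for some $C_3\ge1$. Put
$$N=\Big\lfloor\exp\frac{T^dn}{16\,C_3^d}\Big\rfloor,\qquad\varepsilon=\frac\lambda N\ge\lambda e^{-n/16}.$$
If $T^d\mu$ exceeds a large constant, then $n$ is large and $\log N\ge cT^d\mu$.

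Split $\mathbb R/2\lambda\mathbb Z$ into $N$ arcs of length $2\varepsilon$. The samples in the ball can fall into these arcs in at most $\exp(n^{d+1}/16)$ ways. Hence two different signals $g_{\mathbf a}$ and $g_{\mathbf a'}$ fall into the same arcs. Their samples are within $2\varepsilon$ of each other modulo $2\lambda$ inside the ball and, by property 2, outside it. Noise of size $\varepsilon$ makes their data equal. By property 3, the class is not unfoldable at this level.

When $T^d\mu$ is below that large constant, the bound $\varepsilon^\star\le\lambda/2$ suffices. We have proved the following.

**Theorem 3.** *Let $\varphi$ be admissible. There are $c,C>0$ such that, for all $T\le T_0$, $K\ge1$ and $\rho\in[e,\infty]$,*
$$\varepsilon^\star(K,\rho,T)\le\lambda e^{-c(1+T^d\mu)}.$$
*If $T^d\mu\ge C$ and $\varepsilon\ge\lambda e^{-cT^d\mu}$, then two signals of $\mathcal S(K,\rho)$ can produce the same data although they differ by at least $\lambda e^{c\mu}$ at some sample.*

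Theorems 1 and 3 together give (1).

## V. Conclusions

For kernels with a piecewise-polynomial spectrum, sampled above a fixed oversampling factor, we determined the bit depth needed to unfold $K$ spikes under worst-case noise, up to constant factors. Sparsity acts as a cap of $e^{CK^{1/d}}$ on the dynamic range: beyond it, more amplitude requires neither a higher sampling rate nor a finer quantizer. Open questions include the constants in (1), rates close to Nyquist, non-ideal folds, and kernels such as the Airy pattern.
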